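\documentclass[english]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\xd}{x_{\mathrm{d}}}
\newcommand{\Xd}{X_{\mathrm{d}}}
\newcommand{\xp}{x_{\mathrm{p}}}
\newcommand{\Xp}{X_{\mathrm{p}}}
\newcommand{\Kp}{K_{\mathrm{p}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Sharp Limits on Simultaneous Tracking and System Identification with Norm-Bounded Deep Tanh Networks}
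\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive controllers based on deep neural networks (DNNs) are designed to track a reference while identifying a model that can be used away from the trajectory. However, the available guarantees depend on unquantified excitation constants, so they do not say how much identification is compatible with accurate tracking. This paper determines the trade-off for fully actuated second order systems with exact state measurements, whose drift is within $\eps$ of a tanh DNN of fixed depth, bounded row norms, and arbitrary width. The tracking error must stay below a small $\delta\geq\eps$ throughout, and the bounds hold up to powers of $\log(1/\eps)$. For every reference with bounded derivatives, the least worst-case model error over all controllers and estimators is bounded below by an extrapolation modulus of holomorphic functions. A fixed smooth probing signal attains this bound, up to a change in the power of $\eps$ that vanishes with $\delta$. For set-point regulation, the optimal error is $\eps^{(\gamma+o(1))/\log(1/\delta)}$ as $\delta\to0$, where $\gamma$ is explicit and is doubly exponentially small in the depth if the norm bound exceeds one. The exponent has the same order for every reference on an algebraic hypersurface, however long it is tracked. With $n$ degrees of freedom and a horizon $T\geq\log(1/\delta)$, the best band-limited reference gives an exponent of order $\min\{1,T^{1/(2n-1)}/\log(1/\delta)\}$.
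\end{abstract}

\section{Introduction}

A controller that tracks well confines the state to a thin tube around the reference. A model learned during the task is useful for other tasks only if it is accurate outside that tube. The tension between the two objectives is classical \cite{Feldbaum}. For linear parameterizations it is removed by a sufficiently rich reference, which provides persistence of excitation (PE) even under perfect tracking \cite{BoydSastry}.

Patil, Griffis, Makumi, and Dixon \cite{Patil} pursue both objectives with deep neural networks (DNNs). Their composite adaptation law updates all layers, and one ultimate bound covers the tracking and weight estimation errors. The bound tightens when the DNN Jacobian is PE, which is the basis for using the model off the trajectory. The result in \cite{Hart} replaces PE by finite excitation. For a fixed tanh architecture and a compact set of regular weights, \cite{GT2} shows that generic samples from any open set determine the network with Lipschitz stability. These results leave open how the excitation or stability constant depends on the tracking accuracy. It is therefore unclear how much a better adaptation law, a better probing signal, or a longer experiment could achieve.

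\textbf{Main Contributions.} This paper answers that question for fully actuated second order systems with exact state measurements and tanh DNNs of fixed depth, bounded row norms, and arbitrary width. Let $\eps$ bound the function reconstruction error, and let a small $\delta\geq\eps$ bound the tracking error. Let $\cE$ be the least worst-case model error on a fixed ball, over all controllers and estimators.

Theorem \ref{thm:main} gives asymptotically matching lower and upper bounds on $\cE$ for every reference with bounded derivatives. The lower bound would hold even if the drift were revealed on the whole tube. The upper bound shows that a single pass with a small smooth probing signal is essentially as informative. For set-point regulation, as $\eps\to0$ and then $\delta\to0$, the bounds give
\begin{equation}
\log\frac{1}{\cE}\cdot\log\frac{1}{\delta}=(\gamma+o(1))\log\frac{1}{\eps},\label{eq:law}
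\end{equation}
with an explicit constant $\gamma$ (Theorem \ref{thm:setpoint}). Thus, doubling the number of digits of tracking accuracy halves the number of digits of model accuracy.

Up to the constant, the same law holds for both references simulated in \cite{Patil}. Theorem \ref{thm:band} finds the order of the best improvement that a band-limited reference can give over horizons of at least $\log(1/\delta)$. Theorem \ref{thm:periodic} shows that some smooth periodic reference removes the dependence on $\delta$, whereas no analytic periodic reference does. Theorem \ref{thm:width} gives a lower bound at fixed width for references in a hyperplane. Appendix A credits the earlier ideas used in the proofs.

\section{Notation and Preliminaries}

Let $d\triangleq2n$ and $\Omega\triangleq\{X\in\rr^{d}:\|X\|\leq R\}$, where $\|\cdot\|$ is the Euclidean norm. The maximum norm is $|\cdot|$, and $\|F\|_{K}\triangleq\sup_{K}|F|$. Throughout,
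\[
\ell\triangleq\log(1/\eps),\qquad L\triangleq\log(1/\delta).
\]
A smooth cutoff $\chi:\rr\to[0,1]$ is fixed, equal to one on $[-1,1]$ and supported in $(-2,2)$.

A DNN with $k\geq1$ hidden layers is a map $\Phi=\Phi_{k}:\rr^{d}\to\rr^{n}$ given by
\[
\Phi_{0}=W_{0}X+b_{0},\qquad\Phi_{j}=W_{j}\tanh(\Phi_{j-1})+b_{j}.
\]

\begin{assumption}\label{as:net}
The rows of $W_{0}$ have Euclidean norm at most $B$, the rows of $W_{1},\ldots,W_{k}$ have $1$-norm at most $B$, and $|b_{k}|\leq B$. The widths and the hidden biases are arbitrary.
\end{assumption}

Let $\cN$ be the set of these networks. It is symmetric, and it is convex because networks can be placed side by side. Each component of a network in $\cN$ is bounded by $2B$ and is $B^{k+1}$-Lipschitz. The depth enters the results through $\rho\triangleq\rho_{k}$, where
\begin{equation}
\rho_{1}\triangleq\frac{\pi}{2B},\qquad\rho_{j+1}\triangleq\frac{\arctan\rho_{j}}{B}.\label{eq:rho}
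\end{equation}
Let $\cS\triangleq\{z\in\cc^{d}:\|\im z\|<\rho\}$. Let $\cH$ be the set of holomorphic functions $F:\cS\to\cc$ that are real on $\rr^{d}$ and satisfy $|F|\leq1$. By Cauchy's estimate, they are $(1/\rho)$-Lipschitz on $\rr^{d}$. The extrapolation modulus of a set $K\subset\cS$ is
\[
M(K,\eps)\triangleq\sup\{\|F\|_{\Omega}:F\in\cH,\ \|F\|_{K}\leq\eps\}.
\]
It satisfies $M(K,\eps)\geq\eps$ for $\eps\leq1$, and $M(K,a\eps)\leq aM(K,\eps)$ for $a\geq1$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $n,k,B,R$, the reference, and the tolerance $\eta$ introduced later. They never depend on $\delta$, $\eps$, or the horizon, and they depend on the width only in Theorem \ref{thm:width}. The notation $a\lesssim b$ means $a\leq C\ell^{d+1}b$.

The following classical facts are used \cite{Ransford,Boas}.
\begin{itemize}
\item \emph{Three circles and three lines.} For holomorphic $F$, the function $\log\max_{|w|\leq r}|F|$ is convex in $\log r$. For bounded holomorphic $F$ on a strip, $\log\sup_{\im w=y}|F|$ is convex in $y$.
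\item \emph{Two constants.} If $|F|\leq1$ on a strip and $|F|\leq\eps$ on a real interval, then $|F(w)|\leq\eps^{\omega(w)}$. Here $\omega$ is the harmonic measure of the interval, which is continuous and positive in the strip.
\item \emph{Bernstein--Walsh.} Let $Q$ be a polynomial of degree $N\geq1$ and $A=Q^{-1}([-1,1])\subset\cc$. A polynomial $P$ of degree at most $m$ satisfies $|P|\leq\|P\|_{A}\,|Q+\sqrt{Q^{2}-1}|^{m/N}$, with the branch of modulus at least one.
\item \emph{Bernstein's inequality.} If an entire function of exponential type at most $q$ is bounded by one on $\rr$, then its $N$th derivative is bounded by $q^{N}$ on $\rr$.
\end{itemize}

The next lemma, proved in Appendix B, compares $\cN$ and $\cH$. Both directions hold with the same $\rho$, which is what yields the exact constant in (\ref{eq:law}). Let $\cG(z)\triangleq\exp(-z^{\top}z)$.

\begin{lem}\label{lem:class}
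Let $\eps\leq1/\ee$ and $D\triangleq C\ell^{d+1}$, with $C$ sufficiently large.
\begin{enumerate}
\item For each component $\Phi$ of a network in $\cN$, there is $F\in\cH$ with $|\cG\Phi-DF|\leq\eps$ on $\rr^{d}$.
\item For each $F\in\cH$, there is a scalar network $\Phi$ satisfying Assumption \ref{as:net}, of width at most $C\ell^{d}$, with $|\cG F-D\Phi|\leq\eps$ for all real $X$ with $\|X\|\leq R+1$.
\end{enumerate}
\end{lem}

\section{Problem Formulation and Control Design}

As in \cite{Patil}, the plant is
\begin{equation}
\ddot{x}=f(X)+g(X)u,\qquad X\triangleq(x,\dot{x})\in\rr^{d},\label{eq:plant}
\end{equation}
where $g$ is known and has a bounded right inverse $g^{+}$. A pair $(f,\Phi)$ is \emph{admissible} if $f$ is continuously differentiable, $\Phi\in\cN$, and $\|f-\Phi\|_{\rr^{d}}\leq\eps$. The experiment runs over a horizon $T\in[1,\infty]$ from the initial state $X(0)=\Xd(0)$, where $\Xd\triangleq(\xd,\dot{x}_{\mathrm{d}})$ is a known reference.

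\begin{assumption}\label{as:ref}
The reference $\xd$ is smooth, each of its derivatives is bounded, and $\Xd(t)\in\Omega$ over the horizon.
\end{assumption}

A \emph{design} consists of a deterministic causal control law with access to the exact state, and a rule that maps the recorded state and input to a model $\hat{\Phi}:\Omega\to\rr^{n}$. The control law may be dynamic or discontinuous, and the model need not be a DNN. The design may use all the problem data except $(f,\Phi)$. It is \emph{$\delta$-accurate} if, for every admissible pair, the closed loop has a unique solution and $\|X(t)-\Xd(t)\|\leq\delta$ over the horizon. The objective is to determine
\begin{equation}
\cE\triangleq\inf_{\delta\text{-accurate designs}}\ \sup_{(f,\Phi)\text{ admissible}}\|\hat{\Phi}-\Phi\|_{\Omega}.\label{eq:E}
\end{equation}
Measuring the error against $f$ instead of $\Phi$ changes $\cE$ by at most $\eps$. Let $K_{\delta}\subset\rr^{d}$ and $K_{\delta}^{\cc}\subset\cc^{d}$ be the unions, over the horizon, of the closed real and complex balls of radius $\delta$ about $\Xd(t)$.

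\subsection{Probing Signal}

A trajectory cannot sweep $K_{\delta}$ in one pass, because the position error changes at a speed of at most $\delta$. The following lemma, proved in Appendix C, provides a substitute. It gives one smooth curve that controls polynomials of every degree as a solid cube does, up to an exponential factor.

\begin{lem}\label{lem:probe}
There is a smooth $\psi:\rr\to\rr^{n}$, vanishing outside $[-1,1]$, such that the curve $\Psi\triangleq\{(s,\psi(s),\psi'(s)):|s|\leq1\}$ satisfies
\[
\|P\|_{[-1,1]^{d+1}}\leq C^{m}\|P\|_{\Psi}
\]
for every $m$ and every complex polynomial $P$ of degree at most $m$. Both $\psi$ and $C$ depend only on $n$.
\end{lem}

To apply the lemma to holomorphic functions, let $A$ be sufficiently large and $\eps\leq1/A$. Suppose that $G$ is holomorphic and bounded by one on the polydisc of radius $A$ in $\cc^{d+1}$, and that $\|G\|_{\Psi}\leq\eps$. Choose $C_{1}\geq2$ so that $\Psi$ lies in the polydisc of radius $C_{1}$. Let $m\triangleq\lceil\ell/\log A\rceil\leq2\ell/\log A$, and let $P$ be the Taylor polynomial of $G$ of degree $m-1$.

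By Cauchy's estimate, $|G-P|\leq2(C_{1}/A)^{m}\leq2C_{1}^{m}\eps$ on the polydisc of radius $C_{1}$. Lemma \ref{lem:probe}, followed by the Bernstein--Walsh inequality in each variable, gives $|P|\leq C^{m}\eps$ on the polydisc of radius two. Hence
\begin{equation}
|G|\leq\eps^{1-C/\log A}\quad\text{on the polydisc of radius two.}\label{eq:local}
\end{equation}

Fix $\eta\in(0,1)$ and an integer $p\geq\max\{2,1/\eta\}$. Let $\tau_{0}\triangleq c\delta^{1/p}$ with $c$ small, and choose $\tau\in[\tau_{0}/2,\tau_{0}]$ so that the horizon splits into windows of length $4\tau$. Let $t_{i}$ be the midpoint of the $i$th window, and let $Q_{i}$ be the Taylor polynomial of $\xd$ of degree $p$ at $t_{i}$. On this window, with $s\triangleq(t-t_{i})/\tau$, the planned path is designed as
\begin{equation}
\xp\triangleq\xd+\chi(s)(Q_{i}-\xd)+\tau^{p+1}\psi(s).\label{eq:path}
\end{equation}
The path is smooth, and $\Xp\triangleq(\xp,\dot{x}_{\mathrm{p}})$ starts at $\Xd(0)$. By Taylor's theorem, both $\Xp$ and $(Q_{i},\dot{Q}_{i})$ are within $C\tau^{p}\leq\delta/2$ of $\Xd$ on the window. The added acceleration is at most $C\tau^{p-1}$, which vanishes as $\delta\to0$.

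\subsection{Control Law and Estimator}

Let $\xp$ be any smooth path with $\Xp(0)=\Xd(0)$ and $\|\Xp-\Xd\|\leq\delta/2$, and let $\Kp$ be the set traced by $\Xp$. With $e\triangleq x-\xp$ and a gain $\kappa\geq1$, the control input is
\begin{equation}
u=g^{+}(X)\left(\ddot{x}_{\mathrm{p}}-2\kappa\dot{e}-\kappa^{2}e\right).\label{eq:u}
\end{equation}
Then $\ddot{e}+2\kappa\dot{e}+\kappa^{2}e=f(X)$ with zero initial conditions and $|f|\leq2B+1$. The impulse response $t\ee^{-\kappa t}$ gives $|e|\leq(2B+1)/\kappa^{2}$ and $|\dot{e}|\leq2(2B+1)/\kappa$. In particular, the feedback term is bounded independently of $\kappa$. The gain is selected so that $\|X-\Xp\|\leq\min\{\eps,\delta\}/2$, which makes the design $\delta$-accurate.

The estimate is any $\hat{\Phi}\in\cN$ such that
\begin{equation}
\left|\dot{x}(t)-\dot{x}(t')-\int_{t'}^{t}\left(\hat{\Phi}(X)+g(X)u\right)\right|\leq\eps|t-t'|\label{eq:est}
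\end{equation}
for all $t,t'$ in the horizon. The true network satisfies (\ref{eq:est}), so an estimate exists.

Letting $t'\to t$ shows that $|\hat{\Phi}-\Phi|\leq2\eps$ along the trajectory. By the Lipschitz bound, $|\hat{\Phi}-\Phi|\leq C\eps$ on $\Kp$. Apply Lemma \ref{lem:class}(1) to each component of $(\hat{\Phi}-\Phi)/2\in\cN$. The resulting $F$ satisfies $\|F\|_{\Kp}\leq C\eps$, and $\cG\geq\ee^{-R^{2}}$ on $\Omega$. Therefore,
\begin{equation}
\cE\lesssim M(\Kp,\eps).\label{eq:upper}
\end{equation}

\section{Performance Analysis}

The lower bounds use two plants that agree on the tube. Let $\Phi\in\cN$ satisfy $\|\Phi\|_{K_{\delta}}\leq\eps/2$, and define $f\triangleq(1-\chi(2\Phi/\eps))\Phi$ componentwise. Both $(f,\Phi)$ and $(-f,-\Phi)$ are admissible, and $f$ vanishes on $K_{\delta}$.

Under a $\delta$-accurate design, the trajectory of the first plant stays in $K_{\delta}$. It therefore also solves the closed loop of the second plant, so the design returns the same model for both. By the triangle inequality,
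\begin{equation}
\cE\geq\|\Phi\|_{\Omega}\quad\text{whenever }\Phi\in\cN,\ \|\Phi\|_{K_{\delta}}\leq\eps/2.\label{eq:two}
\end{equation}
The main result follows from (\ref{eq:upper}) and (\ref{eq:two}).

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:net} and \ref{as:ref} hold, and let $\eta\in(0,1)$. There is $\delta_{0}>0$ such that, for all $0<\eps\leq\delta\leq\delta_{0}$ and $T\in[1,\infty]$,
\begin{equation}
M(K_{\delta},\eps)\lesssim\cE\lesssim M(K_{\delta}^{\cc},\eps^{1-\eta})\leq M(K_{\delta},\eps^{1-\eta}).\label{eq:main}
\end{equation}
The design in (\ref{eq:path})--(\ref{eq:est}) achieves the upper bound.
\end{thm}

\begin{IEEEproof}
Take $\delta_{0}\leq\min\{1/\ee,B,\rho/4\}$. Let $F\in\cH$ satisfy $\|F\|_{K_{\delta}}\leq\eps$. Take $\Phi$ from Lemma \ref{lem:class}(2) with $D\geq4$, and set the other $n-1$ outputs to zero. Then $\|\Phi\|_{K_{\delta}}\leq2\eps/D\leq\eps/2$, so (\ref{eq:two}) gives
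\[
D\cE\geq\ee^{-R^{2}}\|F\|_{\Omega}-\eps.
\]
A constant network in (\ref{eq:two}) gives $\cE\geq\eps/2$. Hence $(D+2)\cE\geq\ee^{-R^{2}}\|F\|_{\Omega}$, which proves the lower bound.

For the upper bound, use the path (\ref{eq:path}). By (\ref{eq:upper}), it suffices to show that every $F\in\cH$ with $\|F\|_{\Kp}\leq\eps$ satisfies $|F|\leq\eps^{1-\eta}$ on $K_{\delta}^{\cc}$. For the $i$th window, define
\[
G(s,y,v)\triangleq F\big(Q_{i}(t_{i}+\tau s)+\tau^{p+1}y,\ \dot{Q}_{i}(t_{i}+\tau s)+\tau^{p}v\big).
\]
The Taylor coefficients of $Q_{i}$ at $t_{i}$ are bounded uniformly in $i$. Thus $G$ is holomorphic and bounded by one on a polydisc of radius $A=c/\tau$. For $|s|\leq1$, the value of $G$ at $(s,\psi(s),\psi'(s))$ is $F(\Xp(t_{i}+\tau s))$, so $\|G\|_{\Psi}\leq\eps$. Since $p\geq2$, the condition $\eps\leq1/A$ holds for small $\delta_{0}$.

By (\ref{eq:local}), for every $t$ in the window, $|F|\leq\eps^{1-C/L}$ on the complex ball of radius $\tau^{p+1}$ about the real point $(Q_{i}(t),\dot{Q}_{i}(t))$. The concentric open ball of radius $\rho$ lies in $\cS$. The three circles theorem on each complex line through the center gives $|F|\leq\eps^{\vartheta}$ on the concentric ball of radius $2\delta$, where
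\[
\vartheta=\left(1-\frac{C}{L}\right)\frac{\log(\rho/(2\delta))}{\log(\rho/\tau^{p+1})}.
\]
These balls cover $K_{\delta}^{\cc}$. As $\delta\to0$, the exponent $\vartheta$ tends to $p/(p+1)>1-\eta$, which completes the proof.
\end{IEEEproof}

\begin{rem}
Tracking more accurately than $\eps$ makes no further difference. If $\delta<\eps\leq\delta_{0}$, the lower bound for $\delta=\eps$ still applies. Taking $\xp=\xd$ in (\ref{eq:upper}) and using the Lipschitz bound gives $\cE\lesssim M(K_{\eps},\eps)$.
\end{rem}

\begin{rem}
The lower bound covers composite adaptation, concurrent learning, and offline processing of the recorded data. It does not contradict \cite[Theorem 1]{Patil}, whose constants depend on the architecture and the excitation level, and which restricts the initial weight error. It limits every guarantee that is to hold over all of $\cN$, or over its networks of width at most $C\ell^{d}$.
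\end{rem}

\section{Explicit Rates}

Throughout this section, Assumptions \ref{as:net} and \ref{as:ref} hold and $0<\eps\leq\delta\leq\delta_{0}$, with $\delta_{0}$ sufficiently small. Two estimates of $M$ are used repeatedly.

First, the map $\phi(t)\triangleq\tanh(\pi t/(4\rho))$ sends the strip $|\im t|<\rho$ conformally onto the unit disc. Let $F\in\cH$ satisfy $|F|\leq\eps'\leq1$ on a complex ball of small radius $r$ about a real point $X_{0}$. For a real unit vector $v$, the function $F(X_{0}+\phi^{-1}(w)v)$ is bounded by one for $|w|<1$ and by $\eps'$ for $|w|\leq cr$. For $R'\in\{R,2R\}$ and real $X$ with $\|X-X_{0}\|\leq R'$, the three circles theorem gives
\begin{equation}
\log|F(X)|\leq\frac{\log(1/\phi(R'))}{\log(1/r)+C}\,\log\eps'.\label{eq:prop}
\end{equation}

Second, let $P$ be a real polynomial of degree at most $q\geq1$ with
\begin{equation}
\|P\|_{\Omega}=1,\qquad|P(\Xd(t))|\leq\delta\ \text{over the horizon}.\label{eq:annih}
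\end{equation}
The Bernstein--Walsh inequality on a cube in $\Omega$ bounds the coefficients of $P$ by $C^{q}$, so $|P(z)|\leq C^{q}(1+\|z\|)^{q}$. Hence $G\triangleq c^{q}P\cG^{q}$ belongs to $\cH$ for small $c$, and $\|G\|_{\Omega}\geq\ee^{-Cq}$. The Lipschitz bound gives $|G|\leq(1+1/\rho)\delta\leq\delta^{1/2}$ on $K_{\delta}$. Using $G^{J}$ with $J=\lceil2\ell/L\rceil\leq3\ell/L$ in Theorem \ref{thm:main} yields
\begin{equation}
\cE\gtrsim\eps^{Cq/L}.\label{eq:poly}
\end{equation}

\subsection{Set-Points and Algebraic References}

\begin{thm}\label{thm:setpoint}
Let $\gamma\triangleq\log\coth\left(\pi R/(4\rho_{k})\right)$ and $\eta\in(0,1)$. The following hold for every $T\in[1,\infty]$.
\begin{enumerate}
\item If $\xd\equiv0$, then $\eps^{(1+\eta)\gamma/L}\lesssim\cE\lesssim\eps^{(1-\eta)\gamma/L}$.
\item For every reference, $\cE\lesssim\eps^{c/L}$. If a fixed nonzero polynomial vanishes along $\Xd$, then also $\cE\gtrsim\eps^{C/L}$.
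\end{enumerate}
\end{thm}

\begin{IEEEproof}
Note that $\phi(R)=\ee^{-\gamma}$. For $\xd\equiv0$, take $F(z)=\phi(z_{1})^{J}$ with $J=\lceil\ell/\log(1/\phi(\delta))\rceil$. Then $F\in\cH$, $\|F\|_{K_{\delta}}\leq\eps$, and
\[
\|F\|_{\Omega}=\ee^{-\gamma J}\geq\ee^{-\gamma}\eps^{\gamma/(L-C)}.
\]
Theorem \ref{thm:main} gives the first lower bound. The second is (\ref{eq:poly}) with a fixed $q$.

For the upper bounds, apply Theorem \ref{thm:main} with $\eta/2$ in place of $\eta$. Then use (\ref{eq:prop}) with $X_{0}=\Xd(0)$ and $r=\delta$, taking $R'=R$ for the set-point and $R'=2R$ in general.
\end{IEEEproof}

\begin{rem}
By (\ref{eq:rho}), $\rho_{k}\leq\frac{\pi}{2}B^{-k}$, and hence $\gamma\leq2/(\exp(RB^{k})-1)$. For $B>1$, the constant is thus doubly exponentially small in the depth. Even for $B=R=1$ and $k=5$, one finds $\rho_{5}\approx0.588$ and $\gamma\approx0.139$. In the regime of (\ref{eq:law}), each further decimal digit of model accuracy then requires multiplying $\eps$ by about $\delta^{16.6}$.
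\end{rem}

\begin{rem}
Both references simulated in \cite{Patil} fall under Theorem \ref{thm:setpoint}(2). The manipulator reference $0.25\ee^{-\sin t}(\sin t,\cos t)$ satisfies
\[
x_{2}\dot{x}_{1}-x_{1}\dot{x}_{2}=x_{1}^{2}+x_{2}^{2},
\]
and the helix of the underwater vehicle has zero roll. For identification over $\cN$, each improves on standing still by at most a constant factor in the exponent.
\end{rem}

\subsection{Band-Limited References}

A reference is called \emph{band-limited} if $\xd$ is entire of exponential type at most one and $\Xd(\rr)\subset\Omega$. One example, for sufficiently small $a_{0}>0$, is the multisine
\begin{equation}
x_{\mathrm{d},i}(t)=a_{0}(\sin\omega_{2i-1}t+\sin\omega_{2i}t),\quad\omega_{j}\triangleq2^{-j/d}.\label{eq:multi}
\end{equation}
This reference is the image of the line $t\mapsto\omega t$ under a smooth map from the torus $\rr^{d}/2\pi\mathbb{Z}^{d}$ to $\Omega$. The Jacobian of the map is nonsingular when each pair of phases equals $(\pi/2,0)$. Its image therefore contains a closed ball $\mathcal{D}$ of some radius $2a$.

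The reference fills $\mathcal{D}$ at the rate
\begin{equation}
\operatorname{dist}\left(Y,\Xd([0,T])\right)\leq CT^{-1/(d-1)},\quad Y\in\mathcal{D}.\label{eq:fill}
\end{equation}
To see this, let $0\neq\nu\in\mathbb{Z}^{d}$. Then $2\nu^{\top}\omega$ is a nonzero algebraic integer of $\mathbb{Q}(2^{1/d})$. Its norm has modulus at least one, so $|\nu^{\top}\omega|\geq c\|\nu\|^{1-d}$. The numbers $\nu^{\top}\omega$ with $\|\nu\|\leq N$, including zero, are thus $cN^{1-d}$-separated, and
\[
\sum_{0<\|\nu\|\leq N}(\nu^{\top}\omega)^{-2}\leq CN^{2d-2}.
\]
On any ball of radius $s\leq1$ in the torus, take a smooth bump of mean one whose Fourier coefficients are at most $C(1+s\|\nu\|)^{-2d}$. Average it along $\omega t$ against the triangular probability density on $[0,T]$, whose Fourier transform at $\lambda$ is at most $C(T\lambda)^{-2}$ in modulus. Summing over $N=2^{j}/s$ shows that the average is at least $1-CT^{-2}s^{2-2d}$. The line thus meets the ball when $s\geq CT^{-1/(d-1)}$, which proves (\ref{eq:fill}).

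\begin{thm}\label{thm:band}
Let $L\leq T<\infty$ and
\[
\alpha\triangleq\min\left\{1,\ \frac{T^{1/(2n-1)}}{\log(1/\delta)}\right\}.
\]
Every band-limited reference has $\cE\gtrsim\eps^{C\alpha}$, with constants independent of the reference. The multisine (\ref{eq:multi}) has $\cE\lesssim\eps^{c\alpha}$.
\end{thm}

\begin{IEEEproof}
For the lower bound, take $q=\lceil CT^{1/(d-1)}\rceil$ so large that the space of polynomials of degree at most $q$ has dimension greater than $N\triangleq\lceil5qT\rceil$. There is then a $P$ in this space with $\|P\|_{\Omega}=1$ such that $P\circ\Xd$ vanishes to order $N$ at $T/2$. The function $P\circ\Xd$ has exponential type at most $q$ and is bounded by one on $\rr$. By Bernstein's inequality and Taylor's theorem,
\[
|P(\Xd(t))|\leq\frac{(qT/2)^{N}}{N!}\leq\left(\frac{\ee}{10}\right)^{N}\leq\delta
\]
on $[0,T]$, because $N\geq L$. Thus (\ref{eq:annih}) holds. Combining (\ref{eq:poly}) with $\cE\geq\eps/2$ proves the lower bound.

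For the upper bound, take $\eta=1/2$ in Theorem \ref{thm:main}, and let $F\in\cH$ satisfy $|F|\leq\eps^{1/2}$ on $K_{\delta}^{\cc}$. Let $s$ be the larger of $1/L$ and the right side of (\ref{eq:fill}). Since $T\geq L$, a small $\delta_{0}$ ensures $\delta<s<\min\{1,a,\rho/\ee\}$.

Let $\mathcal{D}'$ be the ball of radius $a$ concentric with $\mathcal{D}$. Fix $Y_{0}\in\mathcal{D}'$ with $F(Y_{0})\neq0$, and write $|F(Y_{0})|=\ee^{-m}$. The maximum principle gives $m>0$. Define
\[
G(z)\triangleq F(z)\exp\left(-ma^{-2}(z-Y_{0})^{\top}(z-Y_{0})\right).
\]
The maximum of $|G|$ on $\rr^{d}$ is attained at some $Y$ and is at least $\ee^{-m}$. This forces $\|Y-Y_{0}\|\leq a$, so $Y\in\mathcal{D}$. Since $|G|\leq\exp(m\rho^{2}/a^{2})$ on $\cS$, the three lines theorem in the direction of $\im z$ gives
\begin{equation}
|G(z)|\leq|G(Y)|\,\ee^{Cm\|\im z\|},\qquad z\in\cS.\label{eq:growth}
\end{equation}

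By (\ref{eq:fill}), there are a point $Z$ of the reference and a real unit vector $v$ with $Y\in Z+[0,s]v$. Let $\mu(r)\triangleq\log\max_{|w|\leq r}|G(Z+wv)|$. Then $\mu(s)\geq\log|G(Y)|\geq-m$, and (\ref{eq:growth}) gives $\mu(\ee s)-\mu(s)\leq Cms$. By convexity in $\log r$,
\[
\mu(\delta)\geq-m-Cms\log(s/\delta)\geq-m-CmsL.
\]
On the other hand, $\mu(\delta)\leq-\ell/2+m$, because $Z+wv\in K_{\delta}^{\cc}$ for $|w|\leq\delta$. Since $sL\geq1$, it follows that $m\geq c\ell/(sL)\geq c\alpha\ell$.

Hence $\|F\|_{\mathcal{D}'}\leq\eps^{c\alpha}$. The two constants theorem along each real line through the center of $\mathcal{D}'$ extends this bound to $\Omega$, with a smaller $c$.
\end{IEEEproof}

Thus, among horizons $T\geq L$, a horizon of order $\log^{2n-1}(1/\delta)$ is necessary and sufficient for a band-limited reference to keep the exponent bounded away from zero.

\subsection{Periodic References}

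\begin{thm}\label{thm:periodic}
Every real-analytic periodic reference has $\cE\gtrsim\eps^{C/L^{1-1/d}}$, even for $T=\infty$. There is a smooth periodic reference with $\cE\lesssim\eps^{c}$ for all $T\geq2$.
\end{thm}

\begin{IEEEproof}
A real-analytic periodic $\Xd$ extends to a bounded holomorphic function on a strip. If $P$ has degree at most $q$ and $\|P\|_{\Omega}=1$, the $j$th Fourier coefficient of $P\circ\Xd$ is therefore at most $C^{q}\ee^{-c|j|}$. Condition (\ref{eq:annih}) holds if the coefficients with $|j|\leq C(q+L)$ vanish. These linear equations have a nonzero solution for $q=\lceil CL^{1/d}\rceil$, and (\ref{eq:poly}) gives the first claim.

For the second claim, extend $\xd(t)=a_{0}\psi(t-1)$ periodically from $[0,2]$, and take $\xp=\xd$. Let $F\in\cH$ satisfy $\|F\|_{\Kp}\leq\eps$, and apply (\ref{eq:local}) to $G(s,y,v)=F(a_{0}y,a_{0}v)$ with $A=c/a_{0}$. For a sufficiently small fixed $a_{0}$, this gives $|F|\leq\eps^{1/2}$ on the complex ball of radius $a_{0}$ about the origin. The claim follows from (\ref{eq:prop}) and (\ref{eq:upper}).
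\end{IEEEproof}

\subsection{Networks of Fixed Width}

Let $\cE_{w}$ denote the quantity in (\ref{eq:E}) when each hidden layer of the unknown network has at most $w$ neurons.

\begin{thm}\label{thm:width}
If $\Xd$ lies in an affine hyperplane, then for every $T\in[1,\infty]$,
\[
\cE_{w}\geq c\min\left\{1,\ \eps\,\delta^{-(2w-1)^{k}}\right\},
\]
where $c$ may also depend on $w$.
\end{thm}

\begin{IEEEproof}
Choose $\beta\in\rr^{w}\setminus\{0\}$ so that the odd function $S(t)\triangleq\sum_{j=1}^{w}\beta_{j}\tanh(jt/w)$ has zero Taylor coefficients of orders $1,3,\ldots,2w-3$. This imposes $w-1$ linear conditions. The function $S$ is not identically zero, because its term with the largest active $j$ has a pole closer to the origin than those of the other terms.

Write the hyperplane as $v^{\top}X=b$, and scale $\beta$ and $(v,b)$ so that $\sum_{j}|\beta_{j}|\leq B$ and $\|v\|\leq B$. The $k$-fold iterate $\Phi(X)\triangleq S^{\circ k}(v^{\top}X-b)$ is a network of width $w$ satisfying Assumption \ref{as:net}. It is analytic and nonconstant, so $\|\Phi\|_{\Omega}>0$, while $\|\Phi\|_{K_{\delta}}\leq C\delta^{(2w-1)^{k}}$. Multiplying its output layer by $\min\{1,\eps\delta^{-(2w-1)^{k}}/(2C)\}$ and applying the argument for (\ref{eq:two}) proves the claim.
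\end{IEEEproof}

The weights in this proof can be made arbitrarily small. The bound therefore also holds, with a smaller $c$, over any Euclidean ball of weights about the origin, such as the projection set in \cite{Patil}.

\section{Conclusion}

For norm-bounded tanh DNNs of fixed depth and arbitrary width, identification under a tracking constraint reduces to holomorphic extrapolation from the tracking tube. One smooth probing signal attains the optimal exponent asymptotically as $\delta\to0$. For set-points and algebraic references, that exponent is inversely proportional to $\log(1/\delta)$, whatever the adaptation law and the horizon. Improving its order requires a different reference.

\section{Limitations and Scope for Future Work}

The upper bounds use exact state measurements and a feedback gain of order $1/\eps$, and no efficient way of solving (\ref{eq:est}) is given. Whether a recursive law such as that of \cite{Patil} can attain them remains open. The tracking constraint is imposed from the initial time, so an initial transient must be counted as part of the reference. The constants are not uniform in the depth. Theorem \ref{thm:band} determines the exponent only up to constant factors and only for $T\geq L$. No matching upper bound is claimed for Theorem \ref{thm:width} or for the first part of Theorem \ref{thm:periodic}.

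\appendices

\section{Related Work}

\subsection{On Learning Tanh Networks}

The closest lower bound is due to Grohs and Tr\"odler \cite{GT1}. It concerns the number of quantized samples needed when samples may be placed anywhere. Here the number of samples is unlimited, and their location is constrained by the dynamics and the tracking task. Representing Fourier modes by sigmoidal ridge functions is a standard device \cite{Barron}, and network approximation of analytic functions is studied in \cite{Mhaskar}. Lemma \ref{lem:class} applies that device to the iterated activation, whose first pole lies exactly on the boundary of the common strip of holomorphy of $\cN$.

\subsection{On Extrapolation}

The two-plant argument and the consistent estimator (\ref{eq:est}) come from optimal recovery and set membership identification \cite{MR,MN}. Once the problem is reduced to $\cH$, the set-point calculation is the classical estimate for analytic continuation in one variable; see \cite{DT,Trefethen}.

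Smooth curves that are not pluripolar were discovered by Diederich and Forn{\ae}ss \cite{DF}, and the role of regularity is studied in \cite{CLP}. Lemma \ref{lem:probe} follows their idea of successive refinement, with the added constraint that $n$ coordinates be the derivatives of $n$ others. The filling estimate (\ref{eq:fill}) is of a known type \cite{BGW}. The upper bound in Theorem \ref{thm:band} parallels the Logvinenko--Sereda inequality in Kovrijkine's form \cite{Kov}.

\section{Proof of Lemma \ref{lem:class}}

\emph{Holomorphic extension.} For real $x,y$ with $|y|<\pi/2$, one has $|\tanh(x+\ii y)|\leq1/\cos y$ and
\begin{equation}
|\im\tanh(x+\ii y)|=\frac{|\sin2y|}{\cosh2x+\cos2y}\leq\tan|y|,\label{eq:tanh}
\end{equation}
with strict inequality if $xy\neq0$. Define $a_{0}(y)\triangleq By$ and $a_{j}(y)\triangleq B\tan a_{j-1}(y)$. By (\ref{eq:rho}), $a_{j}(\rho)=B\rho_{k-j}$, which is below $\pi/2$ for $j<k-1$ and equals $\pi/2$ for $j=k-1$.

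By induction, $|\im\Phi_{j}(z)|\leq a_{j}(\|\im z\|)$ for $z\in\cS$ and $j\leq k-1$. Since $a_{k-1}'\geq B^{k}$, every network in $\cN$ is holomorphic on $\cS$, with
\[
|\Phi(z)|\leq C/(\rho-\|\im z\|).
\]

\emph{Part 1.} In the Fourier integral of $\cG\Phi$ at frequency $\xi$, shift the contour by $-\ii\rho\xi/(1+\|\xi\|)$. This gives
\begin{equation}
|\widehat{\cG\Phi}(\xi)|\leq C(1+\|\xi\|)\ee^{-\rho\|\xi\|}.\label{eq:fourier}
\end{equation}
Restricting the inverse transform to $\|\xi\|\leq C\ell$ changes the function by at most $\eps/2$ on $\rr^{d}$. The restricted integral is entire, real on $\rr^{d}$, and bounded by $C\ell^{d+1}$ on $\cS$. Dividing it by $D$ gives $F$.

\emph{Part 2.} For $F\in\cH$, the bound (\ref{eq:fourier}) holds for $\cG F$ without the factor $1+\|\xi\|$. Hence $\cG F$ is within $\eps/2$ of a superposition, of total weight at most $C\ell^{d}$, of the modes
\begin{equation}
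\ee^{-\rho\|\xi\|}\cos(\xi^{\top}X+\theta).\label{eq:mode}
\end{equation}
Let $\sigma$ be the $k$-fold iterate of $t\mapsto\tanh(Bt)$. Call $\sigma(v^{\top}X-b)$, with $\|v\|\leq1$, a \emph{chain}. A finite combination of chains of total weight at most $B$ satisfies Assumption \ref{as:net}, and its width is the number of chains.

For some $\rho'>\rho$, the function $\sigma$ is meromorphic on $|\im t|\leq\rho'$, its only poles there are simple poles at $\pm\ii\rho$, and $|\sigma'(t)|\leq C\ee^{-2B|\re t|}$ for large $|\re t|$. This is clear for $k=1$. For $k\geq2$, write $\sigma=\tanh\circ\,\varphi$, where $\varphi$ is the last preactivation. Since $a_{j}(\rho)<\pi/2$ for $j<k-1$, the function $\varphi$ is holomorphic on a wider strip. There it tends to real limits as $\re t\to\pm\infty$, with $|\varphi'|\leq C\ee^{-2B|\re t|}$, so $\sigma$ has finitely many poles. By strictness in (\ref{eq:tanh}), the only points with $|\im t|\leq\rho$ at which $|\im\varphi|$ reaches $\pi/2$ are $\pm\ii\rho$. Finally, $\varphi(\ii\rho)=\ii\pi/2$ and $\varphi'(\ii\rho)=a_{k-1}'(\rho)>0$. Narrowing the strip gives $\rho'$.

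Shifting the contour to $\im t=\rho'$ now gives, for $\lambda>0$,
\[
I(\lambda)\triangleq\int_{\rr}\sigma'(t)\ee^{\ii\lambda t}\,dt=\frac{2\pi\lambda\ee^{-\rho\lambda}}{a_{k-1}'(\rho)}+O(\ee^{-\rho'\lambda}).
\]
The integral is real because $\sigma'$ is even. Thus $I(\lambda)\geq c\lambda\ee^{-\rho\lambda}$ for all $\lambda\geq\lambda_{0}$, for some $\lambda_{0}\geq1$. Given $\xi$, set $\lambda=\max\{\|\xi\|,\lambda_{0}\}$ and $v=\xi/\lambda$. Then
\[
I(\lambda)\cos(\xi^{\top}X+\theta)=\int_{\rr}\sigma'(v^{\top}X-b)\cos(\lambda b+\theta)\,db.
\]
For $\|X\|\leq R+1$ and $\bar{b}\geq1$, restricting the integral to $|b|\leq\bar{b}$ changes it by at most $C\ee^{-2B\bar{b}}$. Integration by parts turns the restricted integral into a superposition of chains of total weight at most $2+2\bar{b}\lambda$. Moreover, $\ee^{-\rho\|\xi\|}/I(\lambda)\leq C/\lambda$. Each mode (\ref{eq:mode}) is therefore within $C\ee^{-2B\bar{b}}$ of a superposition of chains of total weight at most $C\bar{b}$.

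Take $\bar{b}=C\ell$ and replace the integrals by finite sums. This approximates $\cG F$ within $3\eps/4$ for $\|X\|\leq R+1$, using chains of total weight at most $C\ell^{d+1}$, which is at most $BD$ once the constant in $D$ is large enough.

It remains to bound the width. Chains are holomorphic and uniformly bounded for $\|\im z\|\leq\rho/2$. Truncating their Chebyshev expansions on $[-R-1,R+1]^{d}$ at degree $C\ell$ approximates each of them within $\eps/(8BD)$, in a common space of dimension at most $C\ell^{d}$. Carath\'eodory's theorem in this space reduces the combination to $C\ell^{d}$ chains, without increasing the total weight and with a further error of at most $\eps/4$. Dividing by $D$ gives $\Phi$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:probe}}

\emph{One variable.} Let $\mathsf{T}_{N}$ be the Chebyshev polynomial of degree $N$. For $b\in[0,1/2]$, let $Z_{b}\triangleq\mathsf{T}_{N}^{-1}(b)$. For $0<\varrho\leq1$, let
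\[
A_{b}\triangleq\mathsf{T}_{N}^{-1}([b-\varrho/4,b+\varrho/4])\subset[-1,1].
\]
On $A_{b}$, one has $|\mathsf{T}_{N}'|\geq N(1-\mathsf{T}_{N}^{2})^{1/2}\geq1/2$, so every point of $A_{b}$ is within $\varrho$ of $Z_{b}$. The Bernstein--Walsh inequality with $Q=4(\mathsf{T}_{N}-b)/\varrho$ gives
\begin{equation}
\|P\|_{[-1,1]}\leq(12/\varrho)^{m/N}\|P\|_{A_{b}}\label{eq:cheb}
\end{equation}
for every polynomial $P$ of degree at most $m$.

\emph{Construction.} For $j\geq0$, let
\[
N_{j}=2^{j},\quad h_{0}=1,\quad h_{j+1}=\frac{h_{j}}{8N_{j}^{d+2}},\quad r_{j}=(h_{j})^{j}.
\]
Then $\log(1/h_{j})$ has order $j^{2}$, and $\log(1/r_{j})$ has order $j^{3}$. Stage $j$ consists of a smooth function $\psi_{j}$ and finitely many disjoint closed intervals of half-length $h_{j}$, on each of which $\psi_{j}$ is affine. To each such interval $I$, associate the box
\[
\left\{\left(s,(\psi_{j}(s),\psi_{j}'(s))+r_{j}\zeta\right):s\in I,\ \zeta\in[-1,1]^{d}\right\},
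\]
which is an affine image of $[-1,1]^{d+1}$. Let $U_{j}$ be the union of these boxes. Start with $\psi_{0}=0$ and $I=[-1,1]$, so that $U_{0}=[-1,1]^{d+1}$.

Consider an interval of stage $j$ with center $s_{0}$, and take $N=N_{j}$. List the points of the grid $(Z_{0})^{d}$ as $\zeta_{1},\ldots,\zeta_{N^{d}}$, and write $r_{j}\zeta_{a}=(y_{a},v_{a})$. Assign to $\zeta_{a}$ the level $b_{a}=a/(2N^{d})$ and the times $s_{0}+h_{j}Z_{b_{a}}$.

Between any two points of $\{\pm1\}\cup\bigcup_{a}Z_{b_{a}}$, the variation of $\mathsf{T}_{N}$ is at least $1/(2N^{d})$. Since $|\mathsf{T}_{N}'|\leq N^{2}$ on $[-1,1]$, the assigned times are at least $4h_{j+1}$ from each other and from the endpoints of the interval. At each time $s'$ assigned to $\zeta_{a}$, add to $\psi_{j}$ the bump
\[
\chi\left((s-s')/h_{j+1}\right)\left(y_{a}+v_{a}(s-s')\right).
\]
Doing so in every interval defines $\psi_{j+1}$. The bumps have disjoint supports, and $\psi_{j+1}$ is affine on each new interval $[s'-h_{j+1},s'+h_{j+1}]$.

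For every $l$, the $C^{l}$ norm of $\psi_{j+1}-\psi_{j}$ is $O(r_{j}h_{j+1}^{-l})$, which is summable in $j$. Hence $\psi_{j}$ converges in every $C^{l}$ norm to a smooth $\psi$ that vanishes outside $[-1,1]$.

\emph{The inequality.} Let $P$ have degree at most $m$, and take $\varrho=r_{j+1}/2\leq h_{j+1}$. In the affine coordinates of a box of stage $j$, the polynomial $P$ still has degree at most $m$. Start at a maximum point of $|P|$ in the box. Applying (\ref{eq:cheb}) with $b=0$ to each coordinate of $\zeta$ in turn moves $\zeta$ to within $\varrho$ of some $\zeta_{a}$. Applying it with $b=b_{a}$ to the time coordinate then moves $s$ to within $\varrho$ of a time $s'$ assigned to $\zeta_{a}$.

At the resulting point, the offset from $(\psi_{j+1}(s),\psi_{j+1}'(s))$ is at most $\varrho+|v_{a}|\varrho\leq r_{j+1}$ in each coordinate. The point therefore lies in $U_{j+1}$, and
\[
\|P\|_{U_{j}}\leq(24/r_{j+1})^{(d+1)m/N_{j}}\|P\|_{U_{j+1}}.
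\]
The series $\sum_{j}2^{-j}\log(24/r_{j+1})$ converges, so $\|P\|_{U_{0}}\leq C^{m}\|P\|_{U_{j}}$ for all $j$. The largest distance from a point of $U_{j}$ to $\Psi$ tends to zero. Letting $j\to\infty$ proves the lemma. \hfill$\blacksquare$

\end{document}
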